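\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}

\newcommand{\qqed}{\hfill$\square$}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\title{Robust Fitting with Few Outliers:\\Beating the Minimal Sample Is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robust Fitting with Few Outliers}
\institute{}
\maketitle

\begin{abstract}
Consensus maximisation seeks a linear model with $d$ parameters that agrees with as many of $N$ measurements as possible. Chin, Cai and Neumann proved that it is APX-hard. On the other hand, a simple polynomial time algorithm fits most of the data if the outlier rate is well below $1/d$. We show that just above this rate, not even the trivial consensus $d$ can be beaten in the worst case, unless P$=$NP. For every fixed $\delta\in(0,1)$ and every fixed inlier threshold, it is NP-hard to distinguish data in which all but a $d^{-1+\delta}$ fraction of the measurements are fitted exactly from data in which no model has $d+1$ inliers, even when $d\le N^\delta$. Here $d$ is part of the input, and the data are integers with polynomially many bits. Consequently, the number of outliers is NP-hard to approximate within $d^{1-\delta}$, while the factor $d+1$ is achievable. The reductions are deterministic and do not use the PCP theorem.
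\end{abstract}

\section{Introduction}

Geometric estimation in computer vision has to cope with measurements that are simply wrong. The usual remedy is to look for the model that explains the largest part of the data. For linear models, this is the following problem.

\begin{problem}[MAXCON]
The input consists of measurements $\cD=\{(\ba_i,b_i)\}_{i=1}^N$, with $\ba_i\in\mathbb{Q}^d$ and $b_i\in\mathbb{Q}$, and a rational threshold $\epsilon\ge0$. Maximise over $\bx\in\R^d$ the consensus
\[
\Psi_\epsilon(\bx\mid\cD)=\bigl|\{i : |\ba_i^T\bx-b_i|\le\epsilon\}\bigr|.
\]
\end{problem}

The measurements that are counted are the \emph{inliers} of $\bx$, and the others are its \emph{outliers}. We write $o$ for the smallest possible number of outliers, and call $o/N$ the \emph{outlier rate}. If the $\ba_i$ span $\R^d$, consensus $d$ comes for free: take $d$ independent measurements (a \emph{minimal sample}) and fit them exactly.

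Chin, Cai and Neumann~\cite{ccn} showed that MAXCON is NP-hard, W[1]-hard in $d$, and APX-hard. The last result excludes only approximation ratios close to one, and at least half of the measurements in its hard instances are outliers. They also gave an algorithm for small $o$ and $d$. It rests on the fact that a set of measurements that cannot be fitted has a subset of size at most $d+1$ that cannot be fitted, and this subset must contain an outlier. The same fact yields a polynomial time algorithm with at most $(d+1)o$ outliers (Sec.~\ref{sec:easy}).

These results leave a wide range open. What can be guaranteed at an outlier rate of $1\%$, or of $1/\sqrt d$? Can the factor $d+1$ be replaced by $\sqrt d$?

\subsection{Results and their implications}\label{sec:results}

Fix any $\delta\in(0,1)$ and any threshold $\epsilon\ge0$. The dimension is part of the input, and the implications below assume P$\ne$NP.

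\begin{mdframed}
On integer data of rank $d\le N^\delta$, it is NP-hard to decide whether some model has zero residual on all but $d^{-1+\delta}N$ measurements, or every model has at most $d$ inliers (Theorem~\ref{thm:main}).
\end{mdframed}
\begin{itemize}[parsep=2pt,topsep=2pt]
\item[$\implies$] No polynomial time algorithm always finds one more inlier than a minimal sample, even if the inliers are noiseless and the outlier rate is at most $d^{-1+\delta}$. At rate $d^{-1-\delta}$, one can fit all but a $2d^{-\delta}$ fraction of the data. The exponent $-1$ is therefore sharp.
\item[$\implies$] The number of outliers cannot be approximated within $d^{1-\delta}$ in polynomial time, so the factor $d+1$ has the optimal exponent.
\item[$\implies$] Both conclusions persist if the algorithm may enlarge the inlier threshold by any fixed factor.
\end{itemize}

Most of the work goes into the following result.
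\begin{mdframed}
For every fixed $\gamma\in(0,\frac12)$, it is NP-hard to decide whether a linear system in $n$ real unknowns has a solution with at most $n^\gamma$ non-zero entries, or all its solutions have at least $n^{1-\gamma}$ (Theorem~\ref{thm:sparse}).
\end{mdframed}
\begin{itemize}[parsep=2pt,topsep=2pt]
\item[$\implies$] The sparsest solution of a real linear system cannot be approximated within $n^{1-\delta}$ in polynomial time.
\end{itemize}

\subsection{What was known?}

To our knowledge, the earlier worst-case hardness factors for the number of outliers, and for sparse solutions over the reals, are subpolynomial. The classical factor is $2^{\log^{1-\delta}n}$, unless NP has quasi-polynomial algorithms~\cite{abss,ak}. Routes through low-error PCPs~\cite{dhk} also stop at $n^{o(1)}$. Versions that tolerate noise appear in~\cite{fkt,psz}, and were carried over to outlier rejection in~\cite{tac,atyc}. The upper bound $d+1$ is in~\cite{ak}; for equations, randomisation saves a logarithmic factor~\cite{bk}.

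For the number of inliers, the factor $N^{1-\delta}$ was known to be hard~\cite{fr}, but on instances that consist mostly of outliers. For almost clean data, Guruswami and Raghavendra~\cite{gr} separated consensus $(1-\eta)N$ from $\eta N$ for every constant $\eta>0$. We make the first $\eta$ polynomially small with the optimal exponent, and replace $\eta N$ by the smallest possible value, $d$. For the related problem of subspace recovery, Khachiyan~\cite{kha} proved exact NP-hardness, and Hardt and Moitra~\cite{hm} located a threshold under the Small Set Expansion hypothesis.

Over $\F_2$, outlier minimisation is the nearest codeword problem. A polynomial hardness factor for it was obtained in 2026 from Reed--Solomon power sums~\cite{openai}, and the factor $n^{1-\delta}$ has since been announced~\cite{song}.\footnote{These two reports are cited from memory. We have not compared our Sec.~\ref{sec:amplify} with the method of~\cite{song}.} The power sum equations hold only in characteristic two, so they do not give real instances.

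\subsection{How does the proof work?}

Give every satisfying assignment of a formula its own unknown, and ask that the unknowns sum to one. This system has a perfect gap, but exponential size. We compress it repeatedly by hashing. The obstacle is cancellation: the entries of a real solution may have either sign, and can vanish when they are merged. We use lossless expanders~\cite{guv}, under which sparse vectors do not cancel, and build two tests which force every sparse solution of the compressed system to come from the original one (Sec.~\ref{sec:gap}). A recursion over several scales of sparsity then makes the gap nearly linear (Sec.~\ref{sec:amplify}). Sec.~\ref{sec:maxcon} converts the result into measurements.

Several ideas are borrowed. Expander sketches come from compressed sensing~\cite{bgiks}, and composition from~\cite{as}. The first test adapts plane tests for polynomials and product codes~\cite{rs,bs}, and the second uses a hash tree~\cite{merkle}. The recursion refines the self-composition of~\cite{abss}. The last step uses extractors as in~\cite{zuc} and the matrix of Gabizon and Raz~\cite{gabizon}. PCP-free reductions with subpolynomial gaps were given in~\cite{bglr}.

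\subsection{What do the results not say?}

For fixed $d$, MAXCON is solvable in polynomial time~\cite{ccn}, so $d$ has to grow in our instances. Their entries have polynomially many bits, and they may be very badly conditioned. The vectors $\ba_i$ span $\R^d$, but we do not claim that every $d$ of them do. Nothing is implied for random or well-conditioned data.

\section{NP-hardness with a polynomial gap}\label{sec:gap}

The \emph{weight} $\wt(\mu)$ of a vector or matrix is its number of non-zero entries. Logarithms are binary. This section and the next concern the following problem.

\begin{problem}[SPARSE]
Given an integer system $C\by=\bc$ in $n$ real unknowns, find a solution of minimum weight.
\end{problem}

\subsection{Sketches that do not cancel}

For a map $f:X\to Y$ of finite sets and $\mu\in\R^X$, define the \emph{image} $f_*\mu\in\R^Y$ by $(f_*\mu)(y)=\sum_{f(x)=y}\mu(x)$. A family $H=(h_p)_{p\in P}$ of maps $X\to Y$ is \emph{$(K,\eta)$-lossless} if
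\[
\frac1{|P|}\sum_{p\in P}|h_p(S)|\ge(1-\eta)|S|\qquad\text{for all }S\subseteq X\text{ with }|S|\le K.
\]
The indices $p$ are the \emph{seeds}. The \emph{sketch} of $\mu$ is $H\mu=((h_p)_*\mu)_{p\in P}$. Thus $H$ is also a $0/1$ matrix with $|P|$ ones in each column.

An element of $S$ is \emph{crowded} under $h_p$ if another element of $S$ has the same value. At most $2(|S|-|h_p(S)|)$ elements are crowded. For a lossless family and $|S|\le K$, this is at most $2\eta|S|$ on average over $p$.

\begin{lemma}[from~\cite{guv}]\label{lem:guv}
Let $a,m,u\ge1$ be integers and $0<\eta\le\frac12$. There is a $(2^m,\eta)$-lossless family of $q$ linear maps $\F_2^a\to\F_2^s$, computable in time polynomial in $q$, with
\[
2\le q\le(2am/\eta)^{u+1},\qquad 2^s\le q\,2^{(1+1/u)m}.
\]
\end{lemma}
\begin{proof}
Let $E$ be an irreducible polynomial of degree $a$ over $\F_q$. For $y\in\F_q$ and a polynomial $f$ of degree less than $a$, let $L_y(f)=((f^{h^i}\bmod E)(y))_{0\le i<t}$. By~\cite[Theorem~3.3]{guv}, $\sum_y|L_y(S)|\ge(q-(a-1)(h-1)t)|S|$ whenever $|S|\le h^t$. Take a power of two $b\in[am/\eta,2am/\eta)$, put $h=b^u$, $q=b^{u+1}$ and $t=\lceil m/\log h\rceil$, and restrict $f$ to binary coefficients. The relative loss is at most $aht/q\le\eta$, and $q^t\le q\,2^{(1+1/u)m}$. As noted in~\cite{che}, the maps are $\F_2$-linear because $h$ and $q$ are powers of two.\qqed
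\end{proof}

\begin{lemma}\label{lem:rules}
Let $H$ be $(K,\eta)$-lossless.
\begin{enumerate}[label=(\alph*),topsep=2pt]
\item If $\eta\le\frac14$ and $|P|\ge2$, then $\wt(H\mu)\ge\wt(\mu)$ whenever $\wt(\mu)\le K$. In particular, a vector of weight at most $K/2$ is the only such vector with its sketch.
\item Applying the same $h_p$ to all coordinates of $X^\ell$ gives a $(K,\ell\eta)$-lossless family.
\item If $(g_r)$ is $(K,\eta')$-lossless on $Y$, then $(g_r\circ h_p)_{p,r}$ is $(K,\eta+\eta')$-lossless.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each uncrowded element of the support gives its own non-zero entry, so $\wt(H\mu)\ge|P|(1-2\eta)\wt(\mu)$.

(b) Let $(h'_p)_{p\in P}$ be $(K,\eta')$-lossless on $X'$. Let $S\subseteq X\times X'$ have size at most $K$ and fibres $S_x\subseteq X'$. Keeping only a largest fibre over each value of $h_p$ gives
\[
|(h_p\times h'_p)(S)|\ge\sum_{y\in h_p(X)}\max_{h_p(x)=y}|S_x|-\sum_x\bigl(|S_x|-|h'_p(S_x)|\bigr).
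\]
The first sum equals $\sum_{i\ge1}|h_p(\{x:|S_x|\ge i\})|$, whose average is at least $(1-\eta)|S|$. The second has average at most $\eta'|S|$. Now use induction on $\ell$.

(c) Apply the definition twice.\qqed
\end{proof}

\subsection{Label systems and tests}

A \emph{label system} is a directed multigraph with the following data. Each node $v$ has a set $\Sigma_v$ of \emph{admissible labels}, which are bit strings of a length depending on $v$. Each arc $e=(u,v)$ has a map $f_e$ from strings of the length of $u$ to strings of the length of $v$. The sets and maps are given by Boolean circuits of fan-in two. Unless we say otherwise, all strings of the right length are admissible. The \emph{size} is the number of nodes and arcs. The \emph{width} is the maximum of all label lengths and of the numbers of gates in the circuits.

A \emph{labelling} chooses $x_v\in\Sigma_v$ at every node so that $f_e(x_u)=x_v$ on every arc. A \emph{solution} chooses a real vector $\mu_v$ supported on $\Sigma_v$ at every node so that
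\begin{equation}\label{eq:solution}
(f_e)_*\mu_u=\mu_v\qquad\text{for every arc }e=(u,v).
\end{equation}
Its weight is $\sum_v\wt(\mu_v)$. It is \emph{normalised} if the entries of each $\mu_v$ sum to one. A labelling gives a normalised solution with one non-zero entry per node.

Fix a weight bound $T=2^{m-1}$, where $m$ exceeds a suitable absolute constant. We shall shorten the labels without creating normalised solutions of weight at most $T$. For a family $H$ on $\{0,1\}^B$, let $\hat H=(\hat h_p)$ act on triples of $B$-bit strings by applying $h_p$ to each string.

\begin{definition}
A \emph{test for length $B$} consists of a $(2T,\frac1{12})$-lossless family $H$ on $\{0,1\}^B$ with $|P|\ge2$ and, for every clause $\kappa$ of at most three literals on the $3B$ bits of a triple, a label system $\Gamma_\kappa$. This system has a distinguished node, or \emph{port}, for each $p\in P$, and the following hold.
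\begin{enumerate}[label=(T\arabic*),leftmargin=3em,topsep=2pt]
\item For every triple $z$ that satisfies $\kappa$, some labelling of $\Gamma_\kappa$ gives each port $p$ the label $\hat h_p(z)$.
\item In every solution of $\Gamma_\kappa$ of weight at most $T$, the vectors at the ports form $\hat H\mu$, for some $\mu$ of weight at most $T$ supported on triples that satisfy $\kappa$.
\end{enumerate}
The size, width and label length of the test are the maxima over all $\Gamma_\kappa$.
\end{definition}

By Lemma~\ref{lem:rules}(b), Lemma~\ref{lem:rules}(a) applies to both $H$ and $\hat H$ with $K=2T$.

\begin{lemma}\label{lem:compose}
From a label system $\cL$ of size $k$ and width at most $B$, and a test for length $B$ of size $\sigma$, one can construct in polynomial time a label system $\cL'$ of size $O(kB\sigma)$, whose width and label length are at most those of the test. If $\cL$ has a labelling, so has $\cL'$. If $\cL'$ has a normalised solution of weight at most $T$, so has $\cL$.
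\end{lemma}
\begin{proof}
Give each isolated node an identity loop. For an arc $e=(u,v)$, write a formula $\Phi_e(x,y,\tau)$ with $O(B)$ clauses of at most three literals, stating that $x\in\Sigma_u$, $y\in\Sigma_v$ and $y=f_e(x)$, where $\tau$ lists the values of the gates. The three circuits have at most $3B$ gates in total. To fit $\tau$ into $B$ bits, use three parallel copies of the arc, each checking one circuit; we treat these copies as separate arcs $e$ with their own formulas $\Phi_e$. All three strings are padded to $B$ bits by zeros, which unit clauses enforce.

The system $\cL'$ has nodes $(v,p)$ and $(e,p)$ for all nodes $v$, arcs $e$ and seeds $p$. They carry values of $h_p$ and $\hat h_p$, respectively. Arcs from $(e,p)$ to $(u,p)$ and $(v,p)$ select the first and second component. For each clause $\kappa$ of $\Phi_e$, add a copy of $\Gamma_\kappa$, with an identity arc from its port $p$ to $(e,p)$. By (T1), a labelling of $\cL$ gives one of $\cL'$.

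Consider a normalised solution of $\cL'$ of weight at most $T$. For each clause of $\Phi_e$, (T2) gives a vector of weight at most $T$ whose sketch is found at the nodes $(e,p)$. By Lemma~\ref{lem:rules}(a), these vectors are all equal. Their common value $\mu_e$ is thus supported on triples that satisfy all of $\Phi_e$.

The image of $\mu_e$ on the first string has the vectors at the nodes $(u,p)$ as its sketch, and likewise for the second string and $v$. By Lemma~\ref{lem:rules}(a) again, all arcs at a node $v$ give it the same vector $\mu_v$. The formulas ensure that these vectors are supported on admissible labels and satisfy~\eqref{eq:solution}. Taking images preserves the sum of the entries, so they are normalised. Finally, $\sum_v\wt(\mu_v)\le\sum_v\wt(H\mu_v)\le T$.\qqed
\end{proof}

Both tests below can be constructed in time polynomial in their size and width.

\subsection{A test for long labels}

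\begin{lemma}\label{lem:long}
Let $m^{25}\le B\le T$ and $a=\lceil B^{1/3}\rceil$. There is a test for length $a^3$ of size $O(B^{5.5})$ and width at most $B^{3/4}$.
\end{lemma}
\begin{proof}
\emph{Construction.} Apply Lemma~\ref{lem:guv} with $u=1$ and $\eta=1/(1000a^3)$. This gives linear maps $L^0_p:\F_2^a\to\F_2^s$ with $|P|=O(a^8m^2)$ and $s=O(m)$, so that $s+3\le a$. View a string as an $a\times a\times a$ array, and a triple as such an array with entries in $\F_2^3$. Let $h_p$ apply $L^0_p$ along the first axis. This family is $(2T,a^2\eta)$-lossless by Lemma~\ref{lem:rules}(b).

Given $\kappa$, obtain $L_p$ by appending to the output of $L_p^0$ the at most three input coordinates that occur as first indices of bits of $\kappa$. The family $(L_p)$ is still linear and $(2T,\eta)$-lossless. Write $L_p^{(i)}$ for its application along axis $i$. Maps along different axes commute. Each axis has at most $3a^2$ binary fibres, so the family along one axis is $(2T,\eta_1)$-lossless with $\eta_1=3a^2\eta$. Along two axes, with independent seeds, it is $(2T,2\eta_1)$-lossless.

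The system $\Gamma_\kappa$ has a \emph{plane} node $(i,p)$ for each axis $i$ and seed $p$. Its intended label for the array $M$ is $L_p^{(i)}M$. Any two planes $(i,p)$ and $(j,q)$ with $i\ne j$ have arcs, with maps $L_q^{(j)}$ and $L_p^{(i)}$ respectively, to a common \emph{line} node. Thus the plane vectors $\nu_{i,p}$ of a solution satisfy
\begin{equation}\label{eq:planes}
(L_q^{(j)})_*\nu_{i,p}=(L_p^{(i)})_*\nu_{j,q}.
\end{equation}
A label of the plane $(1,p)$ displays the bits of $\kappa$, and is admissible if they satisfy $\kappa$. An arc from this plane to port $p$ deletes the appended coordinates.

Property (T1) is clear. The size is $O(|P|^2)=O(a^{16}m^4)=O(B^{5.5})$. The width is $O(a^2m^2)=O(B^{2/3+2/25})$, which is at most $B^{3/4}$.

For (T2), we prove the following claim. \emph{If plane vectors satisfy~\eqref{eq:planes} and have total weight $w$ with $0<w\le T$, then the weight can be reduced by subtracting a multiple of the intended labelling of a single array $M$.} Admissibility plays no role in this claim.

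\smallskip\noindent\emph{Matching the entries.}
An \emph{entry} is a plane together with a label in the support of its vector. Two entries, in planes of different axes, are \emph{mates} if they have the same value on the common line and neither is crowded, within its own plane, under the map to that line. An entry has at most one mate in each plane. By~\eqref{eq:planes}, mates have equal coefficients.

Consider pairs consisting of an entry and a plane of another axis. The entry is crowded in at most $4\eta_1|P|w$ of these pairs. If it is uncrowded but has no mate, then by~\eqref{eq:planes} the other plane contains a crowded entry with the same value on the line. This assigns distinct crowded pairs to distinct uncrowded pairs. Hence at most $8\eta_1|P|w$ pairs have no mate.

Next, consider an entry $E$ in a plane $(i,p)$ and two planes $(j,q)$, $(k,r)$, where $(i,j,k)$ is a cyclic shift of $(1,2,3)$. There are $|P|^2w$ such choices $(E,q,r)$. Call a choice \emph{good} if $E$ has mates $E'$ in $(j,q)$ and $E''$ in $(k,r)$, and these agree on their common line. A bad choice is of one of three kinds.
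\begin{itemize}[topsep=2pt]
\item One of $E'$, $E''$ does not exist. There are at most $8\eta_1|P|^2w$ such choices.
\item $E'$ has no mate in $(k,r)$. Since $E'$, $r$ and $p$ determine the choice, the same bound holds.
\item $E'$ has a mate $E'''\ne E''$ in $(k,r)$. The map $L_p^{(i)}L_q^{(j)}$ sends both $E''$ and $E'''$ to $L_q^{(j)}L_r^{(k)}E$, so $E''$ is crowded under it. Since $E''$, $p$ and $q$ determine the choice, there are at most $4\eta_1|P|^2w$ such choices.
\end{itemize}
Some entry $E$ is therefore bad for at most a fraction $\beta=20\eta_1$ of the pairs $(q,r)$. Note that $2a\beta<\frac18$. By symmetry, assume $i=1$. Let $\lambda$ be the coefficient of $E$, and let $A_q$ and $A'_r$ be the labels of its mates in $(2,q)$ and $(3,r)$, where they exist. Good pairs satisfy
\begin{equation}\label{eq:good}
L_r^{(3)}A_q=L_q^{(2)}A'_r.
\end{equation}

\smallskip\noindent\emph{Finding the array.}
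Losslessness on the set $\{0,v\}$ shows that a vector $v\ne0$ lies in the kernel of at most a fraction $2\eta$ of the $L_p$. So any set of seeds of density above $2\eta$ has a subset $Q$, with $|Q|\le a$, for which the stacked map $L_Q=(L_q)_{q\in Q}$ is injective.

At least half of the seeds $q$ are bad with at most a fraction $2\beta$ of the $r$. Choose such a subset $Q$ among them. Let $R^+$ be the set of $r$ that are good with every $q\in Q$; its density exceeds $\frac78$. The seeds $r\in R^+$ that are bad with at most a fraction $2\beta$ of all $q$ have density above $\frac38$. Choose $R$ among them with $|R|\le a$ and $L_R$ injective. The set $Q^+$ of seeds that are good with every $r\in R$ contains $Q$ and has density above $\frac78$.

Stack the labels into $A_Q$ and $A'_R$, and obtain $M$ from $A_Q$ by applying a left inverse of $L_Q$ along the second axis. By~\eqref{eq:good}, $L_R^{(3)}M=A'_R$. For $q\in Q^+$ we get
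\[
L_R^{(3)}A_q=L_q^{(2)}A'_R=L_R^{(3)}L_q^{(2)}M,
\]
so $A_q=L_q^{(2)}M$. For $r\in R^+$ we then get $L_Q^{(2)}A'_r=L_r^{(3)}A_Q=L_Q^{(2)}L_r^{(3)}M$, so $A'_r=L_r^{(3)}M$. Subtracting $\lambda$ times the labelling of $M$ thus removes more than $\frac74|P|$ entries and creates fewer than $\frac54|P|$. This proves the claim.

Applying the claim at most $T$ times shows that all plane vectors are images of one vector $\mu$ of weight at most $T$. The part of $\mu$ on arrays that violate $\kappa$ has image zero in every plane $(1,p)$, by admissibility. By Lemma~\ref{lem:rules}(a), this part is zero. Hence (T2) holds.\qqed
\end{proof}

\subsection{A test for short labels}

Lemma~\ref{lem:long} stops at width $m^{25}$, but a system of size polynomial in $T$ needs labels of $O(m)$ bits. The second test provides them. Its size is quasi-polynomial in the length, which is affordable at this stage.

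\begin{lemma}\label{lem:short}
Let $B$ be the power of two in $[m^{25},2m^{25})$. There is a test for length $B$ of size $2^{O(\log^3m)}$, width $m^{O(1)}$ and label length at most $22m$.
\end{lemma}
\begin{proof}
\emph{The hash family.} Let $W=\{0,1\}^{3m}$. Lemma~\ref{lem:guv}, with $u=1$ and $\eta=1/(12B)$, gives a $(2T,\eta)$-lossless family $G=(g_r)_{r\in R}$ of maps $W^4\to W$ with $|R|=m^{O(1)}$. We define families $H_j=(h_p)_{p\in R^j}$ on strings of length $2^j$. The single map of $H_0$ embeds a bit into $W$. For a string with halves $x$ and $x'$, put
\[
h_{(p,r)}(xx')=g_r(h_p(x),h_p(x'),0,0).
\]
By Lemma~\ref{lem:rules}(b,c), $H_j$ is $(2T,(2^j-1)\eta)$-lossless. We take $H=H_{\log B}$. The conclusion of Lemma~\ref{lem:rules}(a) holds for every $\hat H_j$ with $j\le\log B$, trivially so for $j=0$.

\smallskip\noindent\emph{The system.}
For each dyadic interval $I$ of $2^j$ positions we build a system $\Gamma(I)$ with ports $p\in R^j$. Every label carries a \emph{tag}, which is a satisfying assignment of the variables of $\kappa$, and every arc copies the tag. The part of a solution with a given tag is again a solution, so we fix a tag and omit it from the notation. Let $Z(I)$ be the set of triples of strings on the positions $I$ that agree with the tag.

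Port labels are pairs $(c,t)\in W\times W^3$. The intended label of port $p$ is $(c,\hat h_p(z))$, for $z\in Z(I)$ and an arbitrary \emph{context} $c$. If $|I|=1$, the system is a single port that admits exactly these labels. If $I$ has halves $I_1,I_2$ of length $2^j$, it consists of the following.
\begin{itemize}[topsep=2pt]
\item A \emph{middle} node $(p,p')$ for all $p,p'\in R^j$, with labels $(c,t,t')$. For $z=z_1z_2$, its intended label is $(c,\hat h_p(z_1),\hat h_{p'}(z_2))$.
\item The ports $(p,r)$. An arc from the middle node $(p,p)$ to this port keeps $c$ and combines $t$ and $t'$ by $g_r$, string by string.
\item A \emph{left copy} of $\Gamma(I_1)$ for each $(p',r)$. Its port $p$ receives an arc from $(p,p')$ with the map $(c,t,t')\mapsto(g_r(c,t'),t)$.
\item A \emph{right copy} of $\Gamma(I_2)$ for each $(p,r)$. Its port $p'$ receives an arc from $(p,p')$ with the map $(c,t,t')\mapsto(g_r(c,t),t')$.
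\end{itemize}
To get $\Gamma_\kappa$, take $I$ to be the set of all positions, and attach new ports that forget the tag and the context. By induction, the intended labels extend to a labelling for every context, which gives (T1). Each of the $\log B$ levels multiplies the size by $|R|^{O(\log B)}$, so the size is $2^{O(\log^3m)}$. Labels have at most $21m+3$ bits.

\smallskip\noindent\emph{Soundness.}
We prove the following by induction. \emph{In a solution of $\Gamma(I)$ of weight $w\le T$, the port vectors are the images, under $(c,z)\mapsto(c,\hat h_p(z))$, of one vector $\mu$ on $W\times Z(I)$ with $\wt(\mu)\le w$.} Summing over contexts and tags then gives (T2).

The case $|I|=1$ is immediate. Otherwise, apply the hypothesis to all left copies, and let $X\subseteq Z(I_1)$ be the set of triples that occur in their vectors. Define $X'\subseteq Z(I_2)$ from the right copies. The copies are disjoint, so $|X|,|X'|\le T$. Let $D$ and $D'$ be the submatrices of $\hat H_j$ with columns in $X$ and $X'$. By Lemma~\ref{lem:rules}(a), neither decreases the weight of any vector. In particular, both have left inverses.

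For each $c$, arrange the middle vectors into a matrix $F_c$ with rows $(p,t)$ and columns $(p',t')$. Fix $p'$, and let $v_{c,t'}$ be the column $(p',t')$ of $F_c$. At most $T$ of these columns are non-zero. For each $r\in R$ and $\tilde c\in W$, the sum
\[
\sum_{(c,t'):\,g_r(c,t')=\tilde c}v_{c,t'}
\]
is the part with context $\tilde c$ of the port vectors of the left copy $(p',r)$. It therefore lies in the column space of $D$. Any $T$ columns of $G$ are linearly independent, by Lemma~\ref{lem:rules}(a), so each $v_{c,t'}$ is a linear combination of these sums.

Hence all columns of $F_c$ lie in the column space of $D$. Symmetrically, all its rows lie in the column space of $D'$. It follows that
\[
F_c=D\,\mu_c\,D'^{\,T}
\]
for a matrix $\mu_c$ indexed by $X\times X'\subseteq Z(I)$. Moreover, $\wt(\mu_c)\le\wt(\mu_cD'^{\,T})\le\wt(F_c)$. So $\mu=(\mu_c)_c$ has weight at most $w$. The middle vectors are its images, and hence so are the port vectors.\qqed
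\end{proof}

\subsection{Completing the reduction}

\begin{theorem}\label{thm:base}
Fix an integer $u\ge1$. From a 3SAT formula one can compute in polynomial time a power of two $\theta$, larger than the length of the formula, and an instance of SPARSE with at most $\theta^{24u}$ unknowns, with the following properties. If the formula is satisfiable, some solution has weight at most $\theta$. Otherwise, every solution has weight greater than $\theta^u$.
\end{theorem}
\begin{proof}
Start with a single node whose admissible labels are the satisfying assignments. Let $B_0$ bound its width and the length of the formula; we may take $B_0$ to be large. Let $\theta$ be the power of two in $[B_0^{30},2B_0^{30})$, and put $T=\theta^u$. If the formula is satisfiable, this system has a labelling. Otherwise, it has no normalised solution.

While the bound $B$ on the width is at least $m^{25}$, apply Lemmas~\ref{lem:compose} and~\ref{lem:long}. Each round replaces $B$ by $B^{3/4}$ and multiplies the size by at most $B^7$. Together, the rounds multiply it by at most $B_0^{7(1+3/4+\cdots)}=B_0^{28}$. Then apply Lemmas~\ref{lem:compose} and~\ref{lem:short} once. Since $m=O(\log B_0)$, the final size is at most $B_0^{28}\,2^{O(\log^3m)}\le\theta$.

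The labels now have at most $22m$ bits. We can therefore write out~\eqref{eq:solution} and the normalisation as linear equations in at most $\theta(2T)^{22}\le\theta^{24u}$ unknowns. Both properties follow from Lemma~\ref{lem:compose}.\qqed
\end{proof}

\section{Amplifying the gap}\label{sec:amplify}

The weight $\theta^u$ is still a small power of the number of unknowns. However, a solution of weight $w$ becomes almost dense when it is sketched into slightly more than $w$ coordinates. Since $w$ is not known, we sketch at every scale and recurse on all the sketches.

\subsubsection{Generating the equations}

Let $C\by=\bc$ be the system of Theorem~\ref{thm:base}. Put $J=24u$, and assume that $\theta$ is large in terms of $u$. For $j=u+1,\dots,J$, apply Lemma~\ref{lem:guv} with $a=J\log\theta$, $m=j\log\theta$ and $\eta=\frac14$. The number $q$ of seeds is polylogarithmic in $\theta$, so $q^2\le\theta$. This gives a sketch matrix $G_j$ on the unknowns $\by$ such that
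\begin{itemize}[topsep=2pt]
\item $G_j$ has at most $q^2\theta^{(1+1/u)j}\le\theta^{(1+2/u)j}$ rows;
\item $\wt(G_j\by)\le\theta\wt(\by)$ for all $\by$;
\item $\wt(G_j\by)\ge\wt(\by)$ whenever $\wt(\by)\le\theta^j$.
\end{itemize}

For integers $t>-J$ we define homogeneous systems $\cE_t$, each with a distinguished unknown $\lambda$, its \emph{root}. For $t\le0$, the root is the only unknown and there are no equations. For $t>0$, add unknowns $\by$ with $C\by=\lambda\bc$. Then, for every $j$ and every coordinate of $G_j\by$, add a new copy of $\cE_{t-j}$, and equate its root with that coordinate.

\begin{lemma}\label{lem:amplify}
The system $\cE_t$ has at most $\theta^{(1+3/u)(t+J)}$ unknowns. If the formula is satisfiable, every value of the root extends to a solution of weight at most $\theta^{3(t+J)/u}$. Otherwise, every solution with a non-zero root has weight at least $\theta^{(1-1/u)t}$.
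\end{lemma}
\begin{proof}
All three statements hold for $t\le0$. Let $t>0$ and use induction.

Write $U=\theta^{(1+3/u)(t+J)}$. The root and $\by$ contribute at most $2\theta^J\le2U/\theta$ unknowns. The copies at scale $j$ contribute at most $\theta^{-j/u}U\le U/\theta$. The total is at most $(J+2)U/\theta\le U$.

Suppose that the formula is satisfiable, and write $V=\theta^{3(t+J)/u}$. Choose $\by$ of weight at most $\theta$, and set every copy with root zero to zero. At scale $j$, at most $\theta^2$ copies remain, with total weight at most $\theta^{2-3j/u}V\le V/\theta$. The total is at most $1+\theta+JV/\theta\le V$.

Suppose that the formula is unsatisfiable and $\lambda\ne0$. Then $\theta^u<\wt(\by)\le\theta^J$, so $\theta^{j-1}<\wt(\by)\le\theta^j$ at one of our scales $j$. More than $\theta^{j-1}\ge\theta^{(1-1/u)j}$ copies of $\cE_{t-j}$ have a non-zero root, and each has weight at least $\theta^{(1-1/u)(t-j)}$.\qqed
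\end{proof}

\subsubsection{Completing the reduction}

\begin{theorem}\label{thm:sparse}
For every fixed $\gamma\in(0,\frac12)$, it is NP-hard to distinguish instances of SPARSE that have a solution of weight at most $n^\gamma$ from instances in which every solution has weight at least $n^{1-\gamma}$.
\end{theorem}
\begin{proof}
Take $u\ge8/\gamma$ and $t=uJ$, and add the equation $\lambda=1$ to $\cE_t$. Since $(1+3/u)(1+1/u)\le1+7/u$, we can add unknowns fixed at zero until there are exactly $n=\theta^{(u+7)J}$. This number is polynomial in the length of the formula. The two weights in Lemma~\ref{lem:amplify} are at most $\theta^{6J}\le n^\gamma$ and at least $\theta^{(u-1)J}\ge n^{1-\gamma}$.\qqed
\end{proof}

In these instances, $n$ is a power of two and can be assumed large. We may also assume that a solution exists: otherwise Gaussian elimination detects this, and we replace the system by $y_1=\dots=y_n=1$.

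\section{Approximability of MAXCON}\label{sec:maxcon}

\subsection{Hard above the outlier rate $1/d$}

Fix $\delta\in(0,1)$ and put $\alpha=\delta/5$. We reduce from Theorem~\ref{thm:sparse}, with a constant $\gamma\le\alpha$ chosen below. We call its two cases \emph{sparse} and \emph{dense}. Put
\[
N=n^{\lceil2/\delta\rceil},\qquad d=\lceil4n^{1+\alpha}\rceil.
\]
For large $n$ we have $d\le N^\delta$ and $2n^{3\alpha-1}\le d^{-1+\delta}$.

\subsubsection{Spreading the gap}

\begin{lemma}\label{lem:spread}
If $\gamma$ is small enough in terms of $\alpha$, one can compute in polynomial time an integer linear map $\varphi:\mathbb{Q}^n\to\mathbb{Q}^N$ with the following properties. If $\wt(\by)\le n^\gamma$, then $\wt(\varphi(\by))\le2n^{3\alpha-1}N$. If $\wt(\by)\ge n^{1-\gamma}$, then $\varphi(\by)$ has at most $d$ zero entries.
\end{lemma}
\begin{proof}
We use the extractors of~\cite[Theorem~1.5]{guv}. For each constant $\alpha'>0$ and all $k\le a$ and $\eta>0$, there is a polynomial time map from $a$ input bits and $O(\log(a/\eta))$ seed bits to at least $(1-\alpha')k$ bits with this property: if the input is uniform on a set of size at least $2^k$ and the seed is uniform, the output is within statistical distance $\eta$ of uniform.

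Take $a=\log N$, $k=\lceil(1+\alpha)\log n\rceil$, $\alpha'=\alpha/(1+\alpha)$ and $\eta=n^{-\gamma}/4$, and truncate the output to $\log n$ bits. Let $S_i\subseteq\{1,\dots,n\}$ be the set of outputs on input $i$. If $\gamma$ is small enough and $n$ is large, then $|S_i|\le n^\alpha$. Any set of at least $n^{1-\gamma}/2$ coordinates is disjoint from fewer than $2^k\le2n^{1+\alpha}$ of the $S_i$.

Delete from all sets the coordinates that belong to more than $2n^{2\alpha-1}N$ of them. At most $n^{1-\alpha}/2\le n^{1-\gamma}/2$ coordinates are deleted. Define
\[
\varphi_i(\by)=\sum_{j\in S_i}2^{e_{ij}}y_j.
\]
Here $\ell=\lceil1/\alpha\rceil$, and the positive integers $e_{ij}$ are chosen so that no non-empty sum of at most $4\ell$ of them, with distinct index pairs and signs $\pm1$, is zero. A greedy choice has to avoid at most $(2Nn+1)^{4\ell}$ values in each step. It thus runs in polynomial time and gives polynomially bounded exponents.

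If $\wt(\by)\le n^\gamma$, the support of $\by$ meets at most $2n^{3\alpha-1}N$ sets, which proves the first property.

If $\wt(\by)\ge n^{1-\gamma}$, fewer than $2n^{1+\alpha}$ sets miss the support. Suppose that $S_i$ meets it and yet $\varphi_i(\by)=0$. Then two non-zero terms of the sum have the same $2$-adic valuation $v$, that is,
\[
v(y_j)-v(y_{j'})=e_{ij'}-e_{ij}\qquad\text{for some }j\ne j'\text{ in }S_i.
\]
Draw one edge $jj'$ for each such $i$. Around a cycle, the left-hand sides sum to zero. By the choice of the exponents, there are thus no parallel edges and no cycles of length at most $2\ell$. By the Moore bound, such a graph has at most $n^{1+1/\ell}+n\le2n^{1+\alpha}$ edges. Altogether there are at most $4n^{1+\alpha}\le d$ zeros.\qqed
\end{proof}

\subsubsection{Generating the input data}

The image of the solution set under $\varphi$ is an affine space of dimension $d_0\le n$. After scaling it by a positive integer, write it as $\{V\bx'-\bb\}$, where $\bb$ is an integer vector and $V$ is an integer $N\times d_0$ matrix of rank $d_0$. In the dense case, its points have at most $d$ zeros, but $d_0$ is smaller than $d$. We close this difference by adding $s=d-d_0$ parameters that cannot help. For a large integer $\xi$, put
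\[
U=(\xi^{ij})_{1\le i\le N,\,1\le j\le s},\qquad A=[\,V\ \ U\,].
\]
The rows of $A$ are the vectors $\ba_i$. A subscript $Z$ denotes restriction to the rows in $Z$.

\begin{lemma}\label{lem:pad}
One can compute in polynomial time an integer $\xi$ such that $A$ has rank $d$ and, in the dense case, no $d+1$ of the equations $A\bx=\bb$ have a common solution.
\end{lemma}
\begin{proof}
Let $Z$ be a set of $d+1$ rows, and let $\rho\ge1$ bound the absolute values of the entries of $V$ and $\bb$. The matrix $[V_Z\ \bb_Z]$ has rank at most $d_0+1$. By Cramer's rule, it is annihilated from the left by an integer $s\times(d+1)$ matrix $K$ of rank $s$, with entries of absolute value at most $\rho'=(d+1)!\,\rho^{d+1}$. The Cauchy--Binet formula gives
\[
\det(KU_Z)=\sum_{I\subseteq Z,\ |I|=s}\det K^I\,\det U_I,
\]
where $K^I$ consists of the columns indexed by $I$. For $I=\{i_1<\dots<i_s\}$, the polynomial $\det U_I$ in $\xi$ is monic of degree $\sum_tt\,i_t$. Among the column bases of $K$, the one chosen greedily from the right dominates every other one coordinatewise. Its term is therefore the only one of highest degree. So $\det(KU_Z)$ is a non-zero integer polynomial, with coefficients bounded by $\rho''=2^{d+1}(s!)^2(\rho')^s$. By Cauchy's root bound, $\xi=\rho''+2$ is not a root for any $Z$. This integer has polynomially many bits.

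Consequently, if $V\bx'+U\bx''-\lambda\bb$ vanishes on $Z$ for some $\lambda$, multiplying by $K$ gives $\bx''=0$. For $\lambda=0$, this shows that $A$ has rank $d$. Now suppose that $d+1$ of the equations have a common solution, which we may take to be rational. Then $\bx''=0$, and $V\bx'-\bb$ has $d+1$ zeros. This vector is a positive multiple of $\varphi(\by)$ for a rational solution $\by$. In the dense case, Lemma~\ref{lem:spread} excludes this.\qqed
\end{proof}

\subsubsection{Accommodating the inlier threshold}

Let $\omega$ bound the absolute values of the entries of $A$, and let $\Lambda$ be the least integer above $\epsilon(d+1)!\,\omega^d$. The final data are $\cD=\{(\ba_i,\Lambda b_i)\}_{i=1}^N$.

\begin{lemma}\label{lem:threshold}
In the dense case, $\Psi_\epsilon(\bx\mid\cD)\le d$ for all $\bx\in\R^d$.
\end{lemma}
\begin{proof}
Let $|Z|=d+1$. The left kernel of $A_Z$ is spanned by integer vectors with entries of absolute value at most $d!\,\omega^d$. By Lemma~\ref{lem:pad}, one of them, say $\mathbf{k}$, has $\mathbf{k}^T\bb_Z\ne0$. Hence $|\mathbf{k}^T(A_Z\bx-\Lambda\bb_Z)|\ge\Lambda$ for every $\bx$. Some residual in $Z$ is thus at least $\Lambda/((d+1)!\,\omega^d)>\epsilon$.\qqed
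\end{proof}

\subsubsection{Completing the reduction}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and a rational $\epsilon\ge0$. Consider integer instances of MAXCON in which $d$ is part of the input, $d\le N^\delta$, and the $\ba_i$ span $\R^d$. Under deterministic polynomial time reductions, it is NP-hard to distinguish the following two cases.
\begin{enumerate}[label=(\roman*),topsep=2pt]
\item Some $\bx$ has zero residual on all but at most $d^{-1+\delta}N$ measurements.
\item The maximum consensus is exactly $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the sparse case, Lemma~\ref{lem:spread} gives an $\bx'$ with $\wt(V\bx'-\bb)\le d^{-1+\delta}N$, and $\bx=(\Lambda\bx',0)$ satisfies (i). In the dense case, the consensus is at most $d$ by Lemma~\ref{lem:threshold}. A minimal sample attains $d$, since $A$ has rank $d$.\qqed
\end{proof}

\begin{corollary}
For every fixed $\delta\in(0,1)$ and rational $\epsilon\ge0$, it is NP-hard to approximate the minimum number of outliers within a factor $d^{1-\delta}$.
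\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta/2$. The optimum is either at most $d^{-1+\delta/2}N$ or equal to $N-d\ge N/2$. For large $d$, the ratio exceeds $d^{1-\delta}$.\qqed
\end{proof}

An algorithm that finds $d+1$ inliers in case (i) would also distinguish the two cases. Since case (i) does not depend on $\epsilon$, the theorem can be applied with an enlarged threshold. This gives the remaining hardness implications in Sec.~\ref{sec:results}.

\subsection{Easy below the outlier rate $1/d$}\label{sec:easy}

The matching algorithm is known~\cite{ak,sh}. It is the greedy form of the tree search in~\cite{ccn}, and we include it for completeness.

\begin{proposition}
A model with at most $(d+1)o$ outliers can be found in polynomial time.
\end{proposition}
\begin{proof}
While the remaining measurements cannot all be inliers of one model, find an inclusion-minimal subset with this property by linear programming, and discard it. By Helly's theorem, it has at most $d+1$ members. The discarded subsets are disjoint, and each contains an outlier of a fixed optimal model. Hence there are at most $o$ rounds. Return a model that fits the rest.\qqed
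\end{proof}

\section{Conclusions and future work}

When the dimension is part of the input, the worst-case behaviour of consensus maximisation changes abruptly around the outlier rate $1/d$. At rate $d^{-1-\delta}$, almost all of the data can be fitted in polynomial time. At rate $d^{-1+\delta}$, no polynomial time algorithm can guarantee more than a minimal sample, unless P$=$NP. Guarantees at such rates must therefore rely on further assumptions about the data.

Our argument leaves open the $d^{o(1)}$ factor in the location of the transition. It also leaves open whether Theorem~\ref{thm:main} holds for data with polynomially bounded entries.

\begin{thebibliography}{99}
\bibitem{ak} Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theor. Comput. Sci. 209 (1998)
\bibitem{atyc} Antonante, P., Tzoumas, V., Yang, H., Carlone, L.: Outlier-robust estimation: hardness, minimally tuned algorithms, and applications. arXiv:2007.15109
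\bibitem{abss} Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. Syst. Sci. 54 (1997)
\bibitem{as} Arora, S., Safra, S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM 45 (1998)
\bibitem{bs} Ben-Sasson, E., Sudan, M.: Robust locally testable codes and products of codes. Random Struct. Algorithms 28 (2006)
\bibitem{bgiks} Berinde, R., Gilbert, A., Indyk, P., Karloff, H., Strauss, M.: Combining geometry and combinatorics: a unified approach to sparse signal recovery. In: Allerton (2008)
\bibitem{bk} Berman, P., Karpinski, M.: Approximating minimum unsatisfiability of linear equations. In: SODA (2002)
\bibitem{bglr} Bhattiprolu, V., Guruswami, V., Lee, E., Ren, X.: Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636
\bibitem{che} Cheraghchi, M.: Applications of Derandomization Theory in Coding. PhD thesis, EPFL (2010)
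\bibitem{ccn} Chin, T.-J., Cai, Z., Neumann, F.: Robust fitting in computer vision: easy or hard? In: ECCV (2018). arXiv:1802.06464
\bibitem{dhk} Dinur, I., Harsha, P., Kindler, G.: Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In: STOC (2015)
\bibitem{fr} Feige, U., Reichman, D.: On the hardness of approximating Max-Satisfy. Inf. Process. Lett. 97 (2006)
\bibitem{fkt} Foster, D., Karloff, H., Thaler, J.: Variable selection is hard. In: COLT (2015). arXiv:1412.4832
\bibitem{gabizon} Gabizon, A., Raz, R.: Deterministic extractors for affine sources over large fields. Combinatorica 28 (2008)
\bibitem{gr} Guruswami, V., Raghavendra, P.: Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. ACM Trans. Comput. Theory 1 (2009)
\bibitem{guv} Guruswami, V., Umans, C., Vadhan, S.: Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. J. ACM 56 (2009)
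\bibitem{hm} Hardt, M., Moitra, A.: Algorithms and hardness for robust subspace recovery. In: COLT (2013). arXiv:1211.1041
\bibitem{kha} Khachiyan, L.: On the complexity of approximating extremal determinants in matrices. J. Complexity 11 (1995)
\bibitem{merkle} Merkle, R.: A digital signature based on a conventional encryption function. In: CRYPTO (1987)
\bibitem{openai} OpenAI: Report on polynomial-factor hardness of the closest vector and binary nearest codeword problems (2026)
\bibitem{psz} Price, E., Silwal, S., Zhou, S.: Hardness and algorithms for robust and sparse optimization. In: ICML (2022). arXiv:2206.14354
\bibitem{rs} Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In: STOC (1997)
\bibitem{sh} Sim, K., Hartley, R.: Removing outliers using the $L_\infty$ norm. In: CVPR (2006)
\bibitem{song} Song, Z.: Preprint on hardness of Euclidean closest vector and binary nearest codeword (2026)
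\bibitem{tac} Tzoumas, V., Antonante, P., Carlone, L.: Outlier-robust spatial perception: hardness, general-purpose algorithms, and guarantees. arXiv:1903.11683
\bibitem{zuc} Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. 3 (2007)
\end{thebibliography}
\end{document}
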